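# Testing in groups of three or more identifies conditional prevalence when nonresponse depends on the covariate and the test result

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the prevalence of a disease conditional on a covariate, from perfect tests on random groups of equal size $k$. Individuals report their covariate independently, with a probability that is an unknown function of the covariate itself and of their group's result, and that is nonzero in positive groups. Under individual testing this mechanism leaves the prevalence curve unidentified. We show that at most two curves fit the data when $k=2$, and exactly one when $k\ge3$. We then find the minimax rate for smooth curves and attain it with an adaptive spline estimator. This part assumes that the relative risk and the covariate density of respondents in positive groups are bounded above and below, and that the mean number of infections per group is bounded. Our bounds are uniform in the group size and the overall prevalence. With $m$ expected infections in the sample, uniformly consistent estimation in relative error is possible exactly when $k\ge3$ and $m/k^3\to\infty$.

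**Keywords:** identifiability, minimax rate, missing not at random, pooled data, signed mixture, spline.

## 1 Introduction

In group testing (Dorfman, 1943), the specimens of several individuals are mixed and tested once. The result $Y^*$ tells whether the group contains an infected individual, and the individual statuses $Y$ remain unknown. Such data can be used to estimate the prevalence $p(x)=\mathbb P(Y=1|X=x)$ given a covariate $X$, parametrically (Vansteelandt et al., 2000) or nonparametrically (Delaigle and Meister, 2011).

Delaigle, Huang and Lei (2020) treated the case where $X$ is sometimes missing. They assumed that the probability of reporting $X$ depends only on $Y$, and derived spline, local polynomial and likelihood estimators of $p$. Delaigle and Tan (2024) gave nonparametric estimators for missing specimens, and Delaigle and Tan (2023) gave parametric estimators for missing specimens and covariates.

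With individual tests, dependence on the status and dependence on the test result are the same thing. Pooling separates them. If an infection has no symptoms, participants cannot act on $Y$, but they can act on $Y^*$ if they learn it before answering a questionnaire. Investigators may likewise pursue the records of positive groups more actively. Moreover, when $X$ is sensitive, willingness to report it may depend on its value. Can $p$ be recovered when nonresponse depends in an arbitrary way on both $X$ and $Y^*$?

For individual tests it cannot, since this is the unrestricted missing not at random (MNAR) model. The usual remedies are a parametric model or an instrumental variable (Little and Rubin, 2014; Sun et al., 2018). We show that for random groups of equal size $k$, with perfect tests and conditionally independent responses, $p$ is identified if and only if $k\ge3$. The reason is that a positive group contains healthy and infected people who have all received the same result. We do not know who is who, but the dependence between their covariates reveals the two distributions.

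The argument is related to work on nonparametric mixtures, where three conditionally independent measurements identify two components (Hall and Zhou, 2003; Bonhomme et al., 2016; Vandermeulen and Scott, 2019). Here each person is measured at most once, and the mixture, which has a negative weight, is created by the test.

The closest results on rates are those of Abraham et al. (2023) for two-state hidden Markov models. We borrow their idea of estimating a separating direction by a leading eigenvector and then taking third moments along it. Their bounds involve the second and sixth powers of the separation between components, as ours do. They match when the separation is not too small, and concern smooth densities up to relabelling. In our problem the labelling must be recovered, the densities need not be smooth, the separation may be zero, and $k$ may diverge.

We describe the model in section 2. In section 3 we establish identification, including for two mechanisms that also depend on $Y$, and construct the estimator. In section 4 we give the minimax rate and its consequences for the choice of $k$. Section 5 discusses imperfect tests and unequal groups. Proofs are in the appendices.

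## 2 Model and data

There are $J$ groups of size $k$ and $n=Jk$ individuals. The pairs $(X_{i,j},Y_{i,j})$, for $i=1,\dots,k$ and $j=1,\dots,J$, are i.i.d. The covariate has a positive density $f$ on $\mathcal X=[0,1]^d$, and $0<p<1$. The result of group $j$ is $Y_j^*=\max_iY_{i,j}$. We write
$$\bar p=\mathbb E\,p(X),\qquad q_0=1-\bar p,\qquad \theta=q_0^k,\qquad \zeta=\sum_{i=1}^{k-1}q_0^i ,$$
so that $1-\theta=\bar p(1+\zeta)$.

Let $\Delta_{i,j}$ be the indicator that $X_{i,j}$ is reported. Put $W_{i,j}=X_{i,j}$ if $\Delta_{i,j}=1$ and $W_{i,j}=\ast$ otherwise. We observe the $W_{i,j}$'s and the $Y_j^*$'s. We assume that, given all covariates and statuses, the $\Delta_{i,j}$'s are independent, and
$$\Delta_{i,j}=1\ \text{ with probability }\ \pi_{yy^*}(X_{i,j})\quad\text{when }Y_{i,j}=y,\ Y_j^*=y^*. \tag{2.1}$$
The three functions $\pi_{00}\ge0$, $\pi_{01}>0$ and $\pi_{11}>0$ are unknown. The model of Delaigle et al. (2020) is the case where
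$$\pi_{00}=\pi_{01}\equiv p_0,\qquad \pi_{11}\equiv p_1 \tag{2.2}$$
for constants $p_0$ and $p_1$. Our main model is the first of the following three.

**(M1)** $\pi_{01}=\pi_{11}$. That is, response depends arbitrarily on $(X,Y^*)$, but not otherwise on $Y$.

**(M2)** $\pi_{01}$ and $\pi_{11}$ are constant, and $\pi_{00}$ is arbitrary.

**(M3)** $\operatorname{logit}\pi_{yy^*}(x)=h(x)+\gamma_1y^*+\gamma_2y$, where the function $h$ and the constants $\gamma_1\neq0$ and $\gamma_2$ are unknown.

Model (M1) allows $\pi_{00}\equiv0$, where covariates are collected only in positive groups. Model (M2) contains (2.2). Under (M3), response depends on the covariate, the status and the result at once.

## 3 Identification and spline estimator

### 3.1 Main ideas

Let $k\ge2$, and let $f_y$ be the density of $X$ given $Y=y$. Let $Q_{yy^*}$ be the distribution that has density $f_{yy^*}=\pi_{yy^*}f_y$ on $\mathcal X$ and puts its remaining mass on $\ast$. Given the statuses in a group, $W_1,\dots,W_k$ are independent with distributions $Q_{Y_iY^*}$.

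Thus a negative group has distribution $Q_{00}^{\otimes k}$. Summing over the nonzero status vectors, a positive group has distribution
$$P_+=\frac{\mu^{\otimes k}-\theta\,Q_{01}^{\otimes k}}{1-\theta},\qquad \mu=q_0Q_{01}+\bar pQ_{11}. \tag{3.1}$$
Each of its members has distribution $\nu=(\mu-\theta Q_{01})/(1-\theta)=(Q_{11}+\zeta Q_{01})/(1+\zeta)$.

Under (2.2), the negative groups supply $Q_{01}$, and $Q_{11}$ is then found from $\nu$. Under (M1) they do not, so we use the dependence in (3.1). Define the bounded function $u=1-dQ_{01}/d\nu$. Then $\int u\,d\nu=0$ and
$$Q_{01}=(1-u)\nu,\qquad Q_{11}=(1+\zeta u)\nu,\qquad \mu=(1-\theta u)\nu . \tag{3.2}$$
Substituting in (3.1) and expanding the products gives
$$D\equiv\frac{dP_+}{d\nu^{\otimes k}}=1+\sum_{\ell=2}^k(-1)^{\ell+1}(\theta+\dots+\theta^{\ell-1})\sum_{|I|=\ell}\ \prod_{i\in I}u(w_i), \tag{3.3}$$
where $I$ ranges over subsets of $\{1,\dots,k\}$.

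Write $\mathbb E_+$ for expectation under $P_+$. For bounded functions $\phi_i$ with $\int\phi_i\,d\nu=0$, (3.3) yields
$$\mathbb E_+\prod_{i=1}^2\phi_i(W_i)=-\theta\prod_{i=1}^2\int\phi_iu\,d\nu,\qquad
\mathbb E_+\prod_{i=1}^3\phi_i(W_i)=\theta(1+\theta)\prod_{i=1}^3\int\phi_iu\,d\nu . \tag{3.4}$$
Hence pairs of members determine $u$ up to sign, and triples determine the sign.

Under (M1), the densities of $Q_{11}$ and $\mu$ on $\mathcal X$ are $\pi_{11}pf/\bar p$ and $\pi_{11}f$. The unknown factor $\pi_{11}f$ cancels from their ratio, and (3.2) gives
$$p(x)=\bar p\ \frac{1+\zeta u(x)}{1-\theta u(x)} . \tag{3.5}$$

### 3.2 Identification

We regard functions that agree almost everywhere as equal. The next theorem is proved in Appendix A.

**Theorem 1.** *Assume the model of section 2.*

*(i) If $k\ge3$, the distribution of the data determines $\bar p$, $Q_{00}$, $Q_{01}$ and $Q_{11}$.*

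*(ii) If $k\ge3$, then $p$ is identified under each of (M1), (M2) and (M3). Under (M3), so are $f$, $h$, $\gamma_1$ and $\gamma_2$.*

*(iii) Under (M1) with $k=2$, at most two curves $p$ are compatible with the distribution of the data, and two can occur. With $k=1$, infinitely many can occur.*

**Remark 1.** Some restriction on (2.1) is needed in (ii). If $Q_{11}\{\ast\}>0$, we can replace $f_1$ by any other density $\tilde f_1\ge f_{11}$, and $\pi_{11}$ by $f_{11}/\tilde f_1$. This changes $p$ but not the distribution of the data.

**Remark 2.** With individual tests, (2.2) is a missing at random assumption and cannot be refuted. With $k\ge3$, a distribution from (2.1) is compatible with (2.2) if and only if the identified distributions $Q_{00}$ and $Q_{01}$ coincide. Necessity is clear. For sufficiency, take $p_y=Q_{y1}(\mathcal X)$ and $f_y=f_{y1}/p_y$ for $y=0,1$.

### 3.3 Spline estimator

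Assume (M1) and $k\ge3$. Let $\rho=p/\bar p$ be the relative risk and put $v=ku$. By (3.5),
$$v=F(\rho),\qquad F(y)=k(y-1)/(\zeta+\theta y). \tag{3.6}$$
We estimate $\theta$, then $v$ up to sign, and then the sign. The procedure uses a large constant $\lambda$. Below, $\|\cdot\|$ is the $L_2(\mathcal X)$ norm of a function, or the operator norm of a matrix or of an integral operator on $L_2(\mathcal X)$. The Euclidean norm is $|\cdot|$.

Let $S=\sum_jY_j^*$, $\widehat\theta=\max(1-S/J,1/\lambda)$ and $\widehat q_0=\widehat\theta^{1/k}$. Define $\widehat\zeta$ and $\widehat F$ by substitution. Put $N=\lfloor S/2\rfloor$, and relabel the first $2N$ positive groups as $j=1,\dots,2N$.

In each group take three disjoint blocks of $b=\lfloor k/3\rfloor$ members. Extend any function $\phi$ on $\mathcal X$ by $\phi(\ast)=0$, and let $\phi_j^{[a]}$ be the average of $\phi(W_{i,j})$ over block $a=1,2,3$.

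*Estimating $v$ up to sign.* For $K=L^d$, let $\boldsymbol B$ be $K^{1/2}$ times the vector of tensor product B-splines of degree $r$ with $L$ equal intervals on each axis. From the groups $j\le N$, compute $\widehat{\boldsymbol G}=N^{-1}\sum_j(\boldsymbol B\boldsymbol B^\top)_j^{[1]}$. Let $\widehat{\boldsymbol\Gamma}$ be $-k^2$ times the symmetric part of the empirical cross-covariance matrix of $\boldsymbol B_j^{[1]}$ and $\boldsymbol B_j^{[2]}$, with divisor $N$. In view of (3.4),
$$\widehat T_K(x,x')=\boldsymbol B(x)^\top\widehat{\boldsymbol G}^{-1}\widehat{\boldsymbol\Gamma}\widehat{\boldsymbol G}^{-1}\boldsymbol B(x')$$
estimates the rank one kernel $T(x,x')=\theta v(x)v(x')$. We set $\widehat T_K=0$ if $\widehat{\boldsymbol G}$ is singular.

We choose $K$ by the method of Lepskii (1991), applied in operator norm. Let $\mathcal K$ be the set of powers of $2^d$ in $[\log^3N,\ N/(k^2\log^4N)]$, let $\sigma_K=k(K/N)^{1/2}$, and take
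$$\widehat K=\min\{K\in\mathcal K:\ \|\widehat T_K-\widehat T_{K'}\|\le\lambda\sigma_{K'}\text{ for all }K'\in\mathcal K,\ K'\ge K\}.$$
Let $\widehat z$ be an eigenfunction of $\widehat T_{\widehat K}$ for its largest eigenvalue, scaled so that $\|\widehat z\|^2$ equals that eigenvalue. The eigenvalue is nonnegative because the operator has finite rank. Let $\widehat\phi$ be $\widehat z$ truncated to $[-\lambda,\lambda]$.

*Estimating the sign.* Let $\widehat\varsigma\in\{-1,1\}$ be the sign of
$$\frac1N\sum_{j=N+1}^{2N}\ \prod_{a=1}^3\Big(\widehat\phi_j^{[a]}-\frac1N\sum_{j'=N+1}^{2N}\widehat\phi_{j'}^{[a]}\Big), \tag{3.7}$$
and put $\widehat v=\widehat\varsigma\,\widehat\phi/\widehat\theta^{1/2}$. If $N<4$ or $\mathcal K$ is empty, put $\widehat v=0$. Inverting (3.6), our estimator is
$$\widehat p(x)=(1-\widehat q_0)\,\widehat\rho(x),\qquad \widehat\rho(x)=\operatorname*{argmin}_{0\le y\le\lambda}|\widehat F(y)-\widehat v(x)| . \tag{3.8}$$

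## 4 Properties of $\widehat p$ and optimal group size

### 4.1 Minimax properties of $\widehat p$

Fix $M\ge3$ and $s_0>0$, and let $s\in[s_0,r+1]$. The $s$-Hölder norm of a function is the smallest constant that bounds its partial derivatives of orders $0$ to $\lceil s\rceil-1$ and is a Hölder constant, with exponent $s-\lceil s\rceil+1$, for those of the highest order.

**Assumption A**

(A1) Model (M1) holds, and $M^{-1}\le\pi_{11}f\le M$ on $\mathcal X$.

(A2) $M^{-1}\le\rho\le M$, and the $s$-Hölder norm of $\rho$ is at most $M$.

(A3) $\bar p\le1/2$ and $k\bar p\le M$.

We assume no smoothness of $f$ or of the response probabilities. Condition (A3) keeps the proportion of negative groups away from zero.

The dependence in (3.3) is weak when $p$ is nearly flat, so the risk depends on $\|\rho-1\|$. For given $J$, $k$ and $\bar p$ satisfying (A3), let $\mathcal P(\tau)$ be the set of models that satisfy (A1), (A2) and $\|\rho-1\|\ge\tau$. Since $\bar p$ may be small, we measure relative error:
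$$\mathcal R(\tau)=\inf_{\tilde p}\ \sup_{\mathcal P(\tau)}\ \mathbb E\|\tilde p-p\|^2/\bar p^2 ,$$
where the infimum is over all estimators. Let $m=n\bar p$ be the expected number of infected individuals, and put
$$m_2=\frac m{k^2},\qquad m_3=\frac m{k^3},\qquad \epsilon(\tau)=\min\big\{m_2^{-s/(4s+d)},\ (m_2\tau^2)^{-s/(2s+d)}\big\}.$$

**Theorem 2.** *Under Assumption A there are positive constants $\lambda_0$, $\tau_0$, $c$ and $C$, depending only on $d$, $r$, $s_0$ and $M$, such that the following holds for $0\le\tau\le\tau_0$. In (i), $c$ and $C$ may also depend on $\lambda$.*

*(i) If $k\ge3$, $m_3\ge1$ and $\lambda\ge\lambda_0$, the estimator (3.8) satisfies*
$$\sup_{\mathcal P(\tau)}\mathbb E\|\widehat p-p\|^2/\bar p^2\le C\big\{\epsilon^2(\tau)+m_3^{-1/3}\exp(-c\,m_3\tau^6)\big\}.$$

*(ii) If $k\ge3$ and $m_3\ge1$, then*
$$\mathcal R(\tau)\ge c\big\{\epsilon^2(\tau)+m_3^{-1/3}\exp(-C\,m_3\tau^6)\big\}.$$

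*(iii) If $k\le2$ or $m_3<1$, then $\mathcal R(\tau)\ge c$.*

The proof is in Appendices B and C. The first term is the cost of estimating the shape of $v$ from pairs, and the second is the cost of estimating its sign from triples. The estimator uses neither $s$, $\tau$ nor $\bar p$.

**Remark 3.** For fixed $k\ge3$, $\bar p$ and $\tau\in(0,\tau_0]$, we get $\mathcal R(\tau)\asymp n^{-2s/(2s+d)}$. Thus every fixed nonconstant curve in the class is estimated at the usual rate for ungrouped, complete data. Over the whole class,
$$\mathcal R(0)\asymp n^{-2s/(4s+d)}+n^{-1/3}.$$
Beyond $s=d/2$, extra smoothness does not improve this worst case, because the sign becomes the main source of error.

### 4.2 Choosing the group size

Taking $\tau=0$ in Theorem 2, and noting that the zero estimator has bounded risk, gives the following.

**Corollary 1.** *Under Assumption A, uniformly in $J$, $\bar p$ and $k\ge3$,*
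$$\mathcal R(0)\asymp\min\big\{1,\ (k^2/m)^{2s/(4s+d)}+(k^3/m)^{1/3}\big\}.$$
*Along any sequence of designs satisfying (A3), $\mathcal R(0)\to0$ if and only if $k\ge3$ eventually and $k=o(m^{1/3})$.*

Since $m=Jk\bar p$, the rate is nondecreasing in $k$ whether we fix the number $n$ of individuals or the number $J$ of tests. Among common group sizes satisfying (A3), $k=3$ is therefore optimal up to a constant factor, even if extra individuals cost nothing.

Robustness to MNAR has a price. The variance in Theorem 1 of Delaigle et al. (2020), derived under (2.2) for bounded $k$, corresponds to an effective sample size of order $m/k$. Here the effective sample size for the shape is $m\tau^2/k^2$. Our results are theoretical, and we have not studied the practical choice of $\lambda$. They also rely on random grouping and on the independence in (2.1), since any other dependence within groups would be confounded with (3.4).

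## 5 Other settings

### 5.1 Imperfect tests

Suppose that the test has known sensitivity $\mathrm{Se}$ and specificity $\mathrm{Sp}$, with $\mathrm{Se}+\mathrm{Sp}>1$, and that its errors depend only on $Y^*$. Suppose too that response depends on $X$ and on the announced result. Define $\mu$ and $Q_{01}$ using the response probability after a positive announcement, which we assume is nonzero.

The joint distribution of a positive announcement and the $W_i$'s is then
$$\mathrm{Se}\,(\mu^{\otimes k}-\tilde\theta Q_{01}^{\otimes k}),\qquad\tilde\theta=(\mathrm{Se}+\mathrm{Sp}-1)q_0^k/\mathrm{Se}.$$
Its total mass determines $\tilde\theta$ and $q_0$. With $\nu=(\mu-\tilde\theta Q_{01})/(1-\tilde\theta)$, equations (3.3) and (3.4) hold with $\tilde\theta$ in place of $\theta$. Hence $p=1-q_0(1-u)/(1-\tilde\theta u)$ is still identified for $k\ge3$.

### 5.2 Unequal group sizes

Theorem 1(ii) applies to the groups of any one size $k\ge3$, even if the response mechanism varies with the size. If the mechanism is known to be the same for two different sizes, there is a simpler route. The two marginals $(Q_{11}+\zeta Q_{01})/(1+\zeta)$ have different values of $\zeta$, and so determine $Q_{01}$ and $Q_{11}$. Our lower bounds concern a common group size and do not cover that design.

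## Appendix A: Proof of Theorem 1

### A.1 Parts (i) and (ii)

The distribution of the data determines $\theta=\mathbb P(Y^*=0)$, and hence $\bar p$ and $\zeta$. It also determines $Q_{00}$, $P_+$ and $\nu$. For bounded $\phi$ with $\int\phi\,d\nu=0$, the second identity in (3.4) determines $(\int\phi u\,d\nu)^3$, and so $\int\phi u\,d\nu$. As $\int u\,d\nu=0$, this determines $u$. Part (i) follows from (3.2).

Under (M1), $p$ is given by (3.5). In the other two cases it suffices to identify $f_0$ and $f_1$, because $f=q_0f_0+\bar pf_1$ and $p=\bar pf_1/f$. Under (M2), $f_y=f_{y1}/Q_{y1}(\mathcal X)$.

Under (M3), the result of the group acts, for a healthy individual, as an instrument for response in the sense of Sun et al. (2018). We use a monotonicity argument like those used for instruments and for callback data (Miao et al., 2025). Put $o=e^{-h}$, $a=e^{-\gamma_1}\ne1$ and $a'=e^{-\gamma_2}$. Then
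$$f_0=f_{00}(1+o)=f_{01}(1+ao),\qquad f_1=f_{11}(1+aa'o).$$
The identified function $\psi=f_{00}/f_{01}=(1+ao)/(1+o)$ lies strictly between $1$ and $a$. It therefore determines the sign of $a-1$, and $o=|\psi-1|/|a-\psi|$. Since $f_0$ integrates to one,
$$Q_{00}\{\ast\}=\int f_{00}\,\frac{|\psi-1|}{|a-\psi|}.$$
Two compatible values of $a$ lie on the same side of $\psi$ almost everywhere. If they were distinct, the two integrands would be strictly ordered and yet have the same finite integral. So $a$ is identified, and with it $o$ and $f_0$. Finally $Q_{11}\{\ast\}=aa'\int f_{11}o$ identifies $a'$, and hence $f_1$. ∎

### A.2 Part (iii), and a family of models

When $k=2$, (3.3) reads $D=1-\theta u(w_1)u(w_2)$. This determines $u$ up to sign, so (3.5) leaves at most two curves.

For the examples, fix any $k\ge1$ and $\bar p$. Let $v$ be a function on $\mathcal X$ with $\int v=0$ and $\|v\|_\infty\le1/8$. Put $u=v/k$ and $u(\ast)=0$, and define
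$$f=1-\theta u,\qquad p=\bar p\,\frac{1+\zeta u}{1-\theta u},\qquad \pi_{01}=\pi_{11}=\frac12,\qquad \pi_{00}=\frac1{2(1-u)}. \tag{A.1}$$
Since $\bar p\zeta=q_0-\theta$, we have $pf=\bar p(1+\zeta u)>0$ and $(1-p)f=q_0(1-u)>0$. So (A.1) is a model satisfying (M1), with overall prevalence $\bar p$. Distinct $v$ give distinct $p$.

Let $\nu_0$ have density $1/2$ on $\mathcal X$ and mass $1/2$ at $\ast$. Then $Q_{00}=\nu_0$, $Q_{01}=(1-u)\nu_0$ and $Q_{11}=(1+\zeta u)\nu_0$. Hence $\nu=\nu_0$, and the distribution of the data depends on $v$ only through the density (3.3), which we denote by $D_v$. For $k=1$, $D_v=1$ for every $v$. For $k=2$, $D_v=D_{-v}$. ∎

## Appendix B: Proof of Theorem 2(i)

Constants $c$ and $C$ may change from line to line. Those in B.1 to B.3 do not depend on $\lambda$. Put $t=\|\rho-1\|\le M$ and $z=\theta^{1/2}v$, so that $T=z\otimes z$.

### B.1 Preliminary bounds

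By (A3), $\theta\ge e^{-2M}$. Thus $\zeta\asymp k$ and $\mathbb ES=J\bar p(1+\zeta)\asymp m$.

Extend $\rho$ to $\ast$ as $dQ_{11}/d\mu$, if that point has positive mass. This value is a weighted average of $\rho$ over $\mathcal X$, so it lies in $[M^{-1},M]$, and (3.6) holds at $\ast$ too. Hence $|u|\le C/k$, and (3.3) gives
$$D\le1+\sum_{\ell\ge2}\ell\,C^\ell/\ell!\le C'. \tag{B.1}$$

Each derivative of $F$ is bounded on $[0,M]$, uniformly in $k$ and $\bar p$. Also $F'\asymp1$ there and $F(1)=0$. So $v$ has $s$-Hölder norm at most $C$, and $\|v\|\asymp\|z\|\asymp t$. Since $1-\theta u=(\zeta+\theta)/(\zeta+\theta\rho)\in[M^{-1},M]$, the density of $\nu$ on $\mathcal X$ lies in $[M^{-2},M^2]$.

We use the following standard properties of B-splines (Schumaker, 1981). The vector $\boldsymbol B$ has at most $CK$ entries, $|\boldsymbol B(x)|^2\le K$, and $\|\boldsymbol B^\top\boldsymbol\alpha\|\asymp|\boldsymbol\alpha|$ for all vectors $\boldsymbol\alpha$. Moreover some spline $v_K=\boldsymbol B^\top\boldsymbol\alpha_K$ satisfies $\|v-v_K\|_\infty\le CK^{-s/d}$. In particular the eigenvalues of $\boldsymbol G=\int\boldsymbol B\boldsymbol B^\top d\nu$ lie in $[c,C]$.

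### B.2 A concentration lemma

**Lemma 1.** *Let $N\ge4$, and let $\boldsymbol A,\boldsymbol A_1,\dots,\boldsymbol A_N$ be i.i.d. matrices with at most $N$ rows and columns and Frobenius norm $\|\boldsymbol A\|_F\le R$. Suppose that $\|\mathbb E\boldsymbol A\boldsymbol A^\top\|$ and $\|\mathbb E\boldsymbol A^\top\boldsymbol A\|$ are at most $V_1$, and that $\mathbb E\{\operatorname{tr}(\boldsymbol U^\top\boldsymbol A)\}^2\le V_2\|\boldsymbol U\|_F^2$ for all $\boldsymbol U$. Then, with probability at least $1-N^{-3}$,*
$$\Big\|\frac1N\sum_j\boldsymbol A_j-\mathbb E\boldsymbol A\Big\|\le C\Big\{\Big(\frac{V_1+V_2\log^3N}{N}\Big)^{1/2}+\frac{R\log^2N}{N}\Big\}.$$

*Proof.* Let $\ell=3\log N$. By symmetrisation, the $L_\ell$ norm of $\|\sum_j(\boldsymbol A_j-\mathbb E\boldsymbol A)\|$ is at most $\sqrt{2\pi}$ times that of $\Xi=\|\sum_jg_j\boldsymbol A_j\|$, where the $g_j$ are independent standard normal variables. Put
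$$\widehat V_1=\max\Big(\Big\|\sum_j\boldsymbol A_j\boldsymbol A_j^\top\Big\|,\Big\|\sum_j\boldsymbol A_j^\top\boldsymbol A_j\Big\|\Big),\qquad \widehat V_2=\Big\|\sum_j\operatorname{vec}(\boldsymbol A_j)\operatorname{vec}(\boldsymbol A_j)^\top\Big\|.$$
The bound of Bandeira et al. (2023) for Gaussian matrices states that
$$\mathbb E(\Xi\,|\,\boldsymbol A_1,\dots,\boldsymbol A_N)\le C\big(\widehat V_1^{1/2}+\widehat V_2^{1/2}\log^{3/2}N\big).$$
As a function of $(g_j)$, $\Xi$ is Lipschitz with constant $\widehat V_2^{1/2}$. By Gaussian concentration, its conditional $L_\ell$ norm obeys the same bound with a larger $C$.

Each of the three sums above is a sum $\boldsymbol\Sigma$ of independent positive semidefinite matrices of norm at most $R^2$ and dimension at most $N^2$. The matrix Chernoff inequality (Tropp, 2012) gives $\mathbb P(\|\boldsymbol\Sigma\|\ge x)\le N^2e^{-x/R^2}$ for $x\ge e^2\|\mathbb E\boldsymbol\Sigma\|$. So $\widehat V_i$ has $L_\ell$ norm at most $C(NV_i+R^2\log N)$. Combining these bounds and applying Markov's inequality to the $\ell$th power proves the lemma. ∎

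### B.3 Estimating $T$

Let $\delta=|S/\mathbb ES-1|$, so that $\mathbb E\delta^2\le C/m$. Until B.6, we assume that $m_3$ exceeds a large constant, and we condition on test results with $\delta\le1/2$. Then $N\asymp m$, $N$ is large, $N\ge k^3$, and the positive groups are i.i.d. with distribution $P_+$.

Fix $K\in\mathcal K$, and let $\boldsymbol\xi_a=b^{1/2}(\boldsymbol B^{[a]}-\int\boldsymbol B\,d\nu)$. Under $\nu^{\otimes k}$, the vectors $\boldsymbol\xi_1$ and $\boldsymbol\xi_2$ are independent and centred, with covariance at most $\boldsymbol G$. By (B.1), expectations of nonnegative variables under $P_+$ are at most a constant times those under $\nu^{\otimes k}$. This gives the first two rows below. The last two follow from Jensen's inequality and the bounds in B.1.

| $\boldsymbol A$ | $V_1$ | $V_2$ | $R$ |
|---|---|---|---|
| $\boldsymbol\xi_1\boldsymbol\xi_2^\top$ | $CK$ | $C$ | $CkK$ |
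| $\boldsymbol\xi_1$ or $\boldsymbol\xi_2$ | $CK$ | $C$ | $C(kK)^{1/2}$ |
| $(\boldsymbol Bv_K)^{[1]}$ | $CK$ | $C$ | $CK^{1/2}$ |
| $(\boldsymbol B\boldsymbol B^\top)^{[1]}$ | $CK$ | $CK$ | $K$ |

By the definition of $\mathcal K$, Lemma 1 bounds the deviations by $C(K/N)^{1/2}$ in the first three rows, and by $C(\log N)^{-1/2}$ in the last.

Let $\boldsymbol\beta=\int\boldsymbol Bv\,d\nu$. By (3.4), $-(k^2/b)\,\mathbb E_+\boldsymbol\xi_1\boldsymbol\xi_2^\top=\theta\boldsymbol\beta\boldsymbol\beta^\top$. Also $\widehat{\boldsymbol\Gamma}$ is the symmetric part of $-(k^2/b)(\overline{\boldsymbol\xi_1\boldsymbol\xi_2^\top}-\bar{\boldsymbol\xi}_1\bar{\boldsymbol\xi}_2^\top)$, where bars denote averages over $j\le N$. Therefore, on an event $\mathcal E$ that depends only on those groups and has probability at least $1-CN^{-2}$, for all $K\in\mathcal K$,
$$\|\widehat{\boldsymbol\Gamma}-\theta\boldsymbol\beta\boldsymbol\beta^\top\|\le C\sigma_K,\qquad |(\widehat{\boldsymbol G}-\boldsymbol G)\boldsymbol\alpha_K|\le C\sigma_K,\qquad \|\widehat{\boldsymbol G}^{-1}\|\le C .$$

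Put $\tilde v=\boldsymbol B^\top\widehat{\boldsymbol G}^{-1}\boldsymbol\beta$. On $\mathcal E$ we have $\|\widehat T_K-\theta\tilde v\otimes\tilde v\|\le C\sigma_K$. Since $|\boldsymbol\beta-\boldsymbol G\boldsymbol\alpha_K|\le C\|v-v_K\|$, we also have
$$\|\tilde v-v\|\le C|\boldsymbol\beta-\widehat{\boldsymbol G}\boldsymbol\alpha_K|+\|v_K-v\|\le C(K^{-s/d}+\sigma_K).$$
Now $\|\tilde v\otimes\tilde v-v\otimes v\|\le2\|v\|\|\tilde v-v\|+\|\tilde v-v\|^2$ and $\sigma_K\le1$. Hence on $\mathcal E$,
$$\|\widehat T_K-T\|\le C\{\sigma_K+(t+K^{-s/d})K^{-s/d}\}\qquad\text{for all }K\in\mathcal K. \tag{B.2}$$

### B.4 Estimating $z$ up to sign

Put
$$\tilde m=N/k^2,\qquad \bar t=\max\{t,\tilde m^{-s/(4s+d)}\},\qquad K_0=(\tilde m\bar t^{\,2})^{d/(2s+d)},\qquad \epsilon=K_0^{-s/d}.$$
Then $\epsilon\asymp\epsilon(t)$, $\epsilon\le\bar t$ and $\sigma_{K_0}=\bar t\epsilon$. Let $K^*$ be the smallest power of $2^d$ that is at least $K_0$. We have $\tilde m^{d/(4s+d)}\le K^*\le C\tilde m^{d/(2s+d)}$ and $\tilde m\ge N^{1/3}$. So $K^*\in\mathcal K$ for large $N$.

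On $\mathcal E$, (B.2) gives $\|\widehat T_K-T\|\le C_1\sigma_K$ for all $K\ge K^*$ in $\mathcal K$, where $C_1$ does not depend on $\lambda$. Choose $\lambda_0$ larger than $2C_1$, $e^{2M}$ and the uniform bound on $|z|$. Then $\widehat K\le K^*$, and
$$\eta\equiv\|\widehat T_{\widehat K}-T\|\le(\lambda+C_1)\sigma_{K^*}\le C\bar t\epsilon .$$

By Weyl's inequality, all eigenvalues of $\widehat T_{\widehat K}$ after the largest lie in $[-\eta,\eta]$. Thus $\|\widehat z\otimes\widehat z-z\otimes z\|\le2\eta$.

Choose $\varsigma=\pm1$ with $\int\varsigma\widehat zz\ge0$, and put $z_\pm=\varsigma\widehat z\pm z$. The operator $\widehat z\otimes\widehat z-z\otimes z=(z_+\otimes z_-+z_-\otimes z_+)/2$ has norm at least $\|z_+\|\|z_-\|/2$, and $\|z_+\|\ge\max(\|z_-\|,\|z\|)$. It follows that
$$\|z_-\|\le\min(4\eta/\|z\|,\ 2\eta^{1/2}).$$
We use the first bound if $\bar t=t$. Otherwise $\bar t=\epsilon$, and we use the second. Truncation cannot increase the error, so on $\mathcal E$,
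$$\|\varsigma\widehat\phi-z\|\le C\epsilon . \tag{B.3}$$

### B.5 Estimating the sign

Condition also on the first $N$ positive groups, and assume that $\mathcal E$ holds. Let $C_2$ be a large constant. If $t\le C_2\epsilon$, then (B.3) gives $\|\widehat\varsigma\widehat\phi-z\|\le C\epsilon$ whatever the value of $\widehat\varsigma$.

Suppose that $t>C_2\epsilon$, and put $\phi=\varsigma\widehat\phi$. By (B.3), $\|\phi\|\le Ct$ and $\int\phi v\,d\nu\ge ct^2$. For distinct $j_0,\dots,j_3$ in $\{N+1,\dots,2N\}$, let
$$H=b^{3/2}\prod_{a=1}^3\big(\phi_{j_0}^{[a]}-\phi_{j_a}^{[a]}\big),$$
and let $U$ be the average of $H$ over all such quadruples. Centring each of the three samples and expanding the product shows that $U$ equals (3.7) multiplied by
$$\varsigma\,b^{3/2}\Big\{1+\frac3{N-1}+\frac4{(N-1)(N-2)}\Big\}.$$
So $\widehat\varsigma\ne\varsigma$ implies $U\le0$.

By (3.4),
$$\mathbb EH=b^{3/2}\theta(1+\theta)k^{-3}\Big(\int\phi v\,d\nu\Big)^3\ge x\equiv ck^{-3/2}t^6 .$$
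Also $|H|\le Ck^{3/2}$. If the four groups had distribution $\nu^{\otimes k}$, the three factors of $H$ would be independent, each with second moment at most $2b^{-1}\int\phi^2d\nu$. By (B.1), therefore, $\mathbb EH^2\le Ct^6$. Bernstein's inequality for U-statistics (Hoeffding, 1963, section 5) now gives
$$\mathbb P(U\le0)\le\exp\Big\{-\frac{\lfloor N/4\rfloor x^2}{2\mathbb EH^2+4x\|H\|_\infty/3}\Big\}\le\exp(-c\,m_3t^6).$$
A wrong sign gives $\|\widehat\varsigma\widehat\phi-z\|\le Ct$. In both cases the conditional expectation satisfies
$$\mathbb E\|\widehat\varsigma\widehat\phi-z\|^2\le C\{\epsilon^2(t)+t^2\exp(-c\,m_3t^6)\}. \tag{B.4}$$

### B.6 Conclusion

For every outcome of the tests, $\theta$ and $\widehat\theta$ lie in $[1/\lambda,1]$ and $|\widehat\theta-\theta|\le(1-\theta)\delta$. By the mean value theorem, $|\widehat q_0-q_0|\le\lambda\bar p\delta$ and $|\widehat\zeta-\zeta|\le Ck\delta$. Hence $|\widehat F(\rho)-F(\rho)|\le C\delta$.

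Since $\widehat F'\ge c$ on $[0,\lambda]$ and $\rho\le\lambda$, we have $|\widehat\rho-\rho|\le C|\widehat v-\widehat F(\rho)|$. Therefore
$$\|\widehat p-p\|/\bar p\le\|\widehat\rho-\rho\|+C\delta\le C\min(1,\|\widehat v-v\|)+C\delta . \tag{B.5}$$
In the setting of B.5, $\|\widehat v-v\|\le C\|\widehat\varsigma\widehat\phi-z\|+C\delta$. The probability that $\delta>1/2$ or that $\mathcal E$ fails is at most $C/m$, and $1/m\le C\epsilon^2(t)$. So the unconditional risk is at most a constant times the right-hand side of (B.4).

For $t\ge\tau$ we have $\epsilon(t)\le\epsilon(\tau)$ and
$$t^2\exp(-cm_3t^6)\le Cm_3^{-1/3}\exp(-cm_3\tau^6/2).$$
This proves (i) when $m_3$ exceeds a large constant. For the remaining $m_3\ge1$, the risk is bounded by (B.5), and the claim follows by enlarging $C$. ∎

## Appendix C: Proof of Theorem 2(ii) and (iii)

We use the models (A.1). Write $\mathbb P_v$ for the distribution of the whole sample, and $\rho_v=1+(\zeta+\theta)v/(k-\theta v)$ for the relative risk.

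Since $(\zeta+\theta)/k\in[e^{-2M},1]$, we have $|\rho_v-\rho_{v'}|\ge c_1|v-v'|$ pointwise for some $c_1>0$. In particular $\|\rho_v-1\|\ge c_1\|v\|$. There is also $c_0\in(0,1/8]$ such that (A1) and (A2) hold whenever the $s$-Hölder norm of $v$ is at most $c_0$.

### C.1 Kullback–Leibler divergences

By (3.3), $|D_v-1|\le\sum_{\ell\ge2}\ell\,8^{-\ell}/\ell!\le1/2$. Terms of (3.3) with different index sets are orthogonal under $\nu_0^{\otimes k}$, even when they come from different functions $v$. Negative groups have the same distribution for every $v$, and $J(1-\theta)\le m$. Bounding the divergence of a positive group by its chi-squared divergence, we obtain
$$\mathrm{KL}(\mathbb P_v,\mathbb P_{v'})\le2m\int(D_v-D_{v'})^2d\nu_0^{\otimes k}\le2m\sum_{\ell=2}^k\frac{\ell^2}{\ell!\,k^\ell}\,\|v^{\otimes\ell}-v'^{\otimes\ell}\|^2_{L_2(\mathcal X^\ell)} .$$

Let $a=\max(\|v\|,\|v'\|)\le1$. By telescoping, the last norm is at most $\ell a^{\ell-1}\|v-v'\|$. When $v'=-v$, the terms with even $\ell$ vanish. Consequently
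$$\mathrm{KL}(\mathbb P_v,\mathbb P_{v'})\le Cm_2a^2\|v-v'\|^2,\qquad \mathrm{KL}(\mathbb P_v,\mathbb P_{-v})\le Cm_3\|v\|^6 . \tag{C.1}$$

We shall use the fact that the two error probabilities of any test between two distributions sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, chapter 2).

### C.2 The sign

Take a smooth function $\chi_0$ supported in $\{x_1<1/2\}$, with $\int\chi_0=0$ and $\|\chi_0\|=1/c_1$. Choose $\tau_0\le1$ so that $\tau_0\chi_0$ has $s$-Hölder norm at most $c_0/2$ for all $s\in[s_0,r+1]$.

For $\tau\le t\le\tau_0$, the models with $v=\pm t\chi_0$ belong to $\mathcal P(\tau)$, and their relative risks are at least $2t$ apart. The two-point argument gives
$$\mathcal R(\tau)\ge ct^2\exp\{-\mathrm{KL}(\mathbb P_{t\chi_0},\mathbb P_{-t\chi_0})\}.$$
The divergence is zero if $k\le2$, and at most $Cm_3t^6$ otherwise. Taking $t=\tau_0$ proves (iii). For $m_3\ge1$, taking $t=\max(\tau,\tau_0m_3^{-1/6})$ gives
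$$\mathcal R(\tau)\ge cm_3^{-1/3}\exp(-Cm_3\tau^6). \tag{C.2}$$

### C.3 The shape

Let $m_3\ge1$ and $\bar\tau=\max\{\tau,m_2^{-s/(4s+d)}\}$. Let $L$ be the smallest even integer that is at least $(m_2\bar\tau^2)^{1/(2s+d)}$. Then $L^{-s}\asymp\epsilon(\tau)$ and $L^{-s}\le\bar\tau$.

Take a nonzero smooth function $\chi$ with compact support in $(0,1)^d$ and $\int\chi=0$. Let $\iota$ index the $L^d/2$ cubes $(\iota+[0,1]^d)/L$ that tile the half $\{x_1\ge1/2\}$ of $\mathcal X$. For $\omega_\iota\in\{0,1\}$, put
$$v_\omega(x)=\tau\chi_0(x)+c_2L^{-s}\sum_\iota\omega_\iota\,\chi(Lx-\iota).$$
For a small constant $c_2$, all these models belong to $\mathcal P(\tau)$, and $\|v_\omega\|\le C\bar\tau$.

On cube $\iota$, the relative risk depends only on $\omega_\iota$. Changing $\omega_\iota$ changes it by at least $cL^{-2s-d}$ in squared norm. By (C.1), the corresponding divergence is at most $Cm_2\bar\tau^2L^{-2s-d}\le C$. Assouad's lemma (Tsybakov, 2009, chapter 2) therefore gives
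$$\mathcal R(\tau)\ge cL^dL^{-2s-d}\ge c\,\epsilon^2(\tau).$$
Together with (C.2), this proves (ii). ∎
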